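# Acceleration-Level Damped Least Squares Avoids Finite-Time Escape on All Revolute Arms Only under a Constant Singular-Value Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Impedance controllers can turn a task-space acceleration into a joint reference through a damped least-squares (DLS) inverse whose damping varies with the singular values of the Jacobian. We determine which locally Lipschitz schedules, positive at zero, keep the reference velocity bounded. For full-pose tasks and each $n\ge2$, the velocity is bounded on all $n$-joint revolute arms if and only if the schedule is constant. Every other schedule admits an open set of arms on which an open cone of sufficiently large initial velocities escapes to infinity in finite time, whatever the null-space damping. For $n\ge3$, these arms have nearly coaxial distal joints. A second construction, with smooth near-linear kinematics, gives escape under sigmoid damping while the Jacobian stays arbitrarily close to any prescribed full-rank matrix of rank at least two. Moving a continuously differentiable damping weight inside the time derivative removes the escape. The results are analytical and concern a reference that is not itself subject to joint limits.

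## I. Introduction

Compliant behaviour is usually specified at the end-effector, whereas safety limits are imposed on the joints. The map between them must remain usable near singularities, and the DLS inverse [2], [3] is the standard choice. Constant damping costs accuracy everywhere, so the damping is commonly scheduled on the manipulability or on the singular values [2], [4]–[6]. At the velocity level, a bounded inverse immediately gives bounded joint velocities.

This argument is not available at the acceleration level [7], where the inverse also multiplies the quadratic term $\dot J\dot q$. The safety-critical impedance controller of Lawan, Han, Carrasco, Lennox and Cheng [1] makes the issue concrete. It integrates an acceleration-level DLS law, with a sigmoid schedule on each singular value and with null-space damping, to produce a virtual joint reference. The safety filter acts downstream and does not constrain this reference, and the tracking proof treats the resulting nominal acceleration as bounded. We ask which schedules actually bound the reference.

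Instability of acceleration-level redundancy resolution has a long history. Hollerbach and Suh observed it under local torque minimisation [8], and Maciejewski related it to the kinetics of self-motion [9]. The closest results are those of O'Neil and Chen [10] and O'Neil [11], who related pseudoinverse instability to the smallest singular value and established finite-time divergence. These works concern undamped resolution of a redundant task. For damped laws, Pfeiffer et al. [12] showed that regularisation disturbs critically damped task dynamics. In the positive direction, RMPflow [13] obtains stability with configuration-dependent weights by adding curvature terms. To our knowledge, neither finite-time escape for a damped inverse nor a classification of damping schedules has been established.

Our constructions place a small eccentricity on a spinning joint. This makes the damping oscillate, and the oscillation does net work on the reference. Classical averaging [14] gives a quadratic vector field with an attracting ray of growing velocities. A trapping argument transfers this growth to the exact dynamics.

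The *primary contributions* are the following.

1. We prove that, for full-pose tasks, constant schedules are the only singular-value schedules that exclude escape on all revolute arms. For the sigmoid of [1], with a projection threshold below one, a sufficiently strong wrench pulse causes escape from rest on an open set of arms.
2. We show that escape requires neither redundancy nor poor conditioning. We also treat the classical scalar damping rules, on two-joint arms and on near-linear kinematics.
3. We give a corrected law that permits smooth variable damping and excludes escape.

**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, $e_i$ is a coordinate vector, and $(x,y)$ is a column vector. The derivative of $F$ in direction $X$ is $\mathrm DF[X]$, and $\langle\cdot\rangle$ is the mean over a period. The divided difference is $\lambda[s,t]=(\lambda(s)-\lambda(t))/(s-t)$, with $\lambda[s,s]=\lambda'(s)$. Cones exclude the origin, and quadratic maps are homogeneous.

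## II. Problem Formulation

Let $q\in\mathbb R^n$ be the reference configuration, $v=\dot q$, and $J(q)\in\mathbb R^{d\times n}$ the Jacobian. The reference generator of [1] is

$$\dot v=J^\dagger(a-\dot Jv)-(I-J^\dagger J)Kv,\tag{1}$$

where $a(t)$ is the task acceleration and $K$ is the null-space damping gain. The Jacobian is evaluated at the reference, as the revised version of [1] states explicitly. The damped inverse is

$$J^\dagger=N^{-1}J^\top,\qquad N=J^\top J+\Lambda(J).\tag{2}$$

*Spectral damping* with schedule $k$ means $\Lambda=\lambda(J^\top J)$, where $\lambda(s)=k(\sqrt s)$. If $J=\sum_i\sigma_iU_iV_i^\top$ is a singular value decomposition, then

$$J^\dagger=\sum_i\sigma_i\psi(\sigma_i^2)V_iU_i^\top,\qquad \psi(s)=\frac1{s+\lambda(s)}.$$

The schedule in [1] is the sigmoid $k(\sigma)=2k_{\max}/(1+e^{\alpha_s\sigma})$ with $k_{\max},\alpha_s>0$. *Scalar damping* means $\Lambda=\ell(J)I$, with the Moore–Penrose inverse used where $\ell=0$.

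**Assumption 1.** The following hold throughout:

(i) $k:[0,\infty)\to[0,\infty)$ is locally Lipschitz and $k(0)>0$;

(ii) $\ell\ge0$ is locally Lipschitz and positive on rank-deficient matrices;

(iii) $K$ is symmetric positive definite, and $a$ is measurable with $\|a(t)\|\le\bar a$.

In particular, $J^\dagger$ is continuous in $J$.

A *revolute arm* is a serial chain specified by $n$ oriented joint axes and a tool point at $q=0$. Its Jacobian is the $6\times n$ geometric Jacobian. Open sets of arms refer to these geometric parameters.

We say that (1) has an **escape cone** if there is a nonempty open cone $\mathcal N\subset\mathbb R^n$ with the following property. For every $K$ and $\bar a$ there is a threshold $\bar v$ such that every solution with $v(0)\in\mathcal N$ and $\|v(0)\|\ge\bar v$ satisfies $\|v(t)\|\to\infty$ in finite time. The initial configuration and the input are otherwise arbitrary.

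The objectives are to (i) classify the schedules that exclude escape, (ii) decide whether good conditioning prevents escape, and (iii) retain variable damping without escape.

## III. Methodology

### A. Energy Balance

Since $I-J^\dagger J=N^{-1}\Lambda$, equation (1) gives, wherever $\Lambda$ is differentiable,

$$\frac{d}{dt}\tfrac12v^\top Nv=(Jv)^\top a-v^\top\Lambda Kv+\tfrac12v^\top\dot\Lambda v.$$

The last term is cubic in $v$ and vanishes for constant damping. It changes sign, so its presence alone does not prove instability. The next two constructions produce sustained growth.

### B. An Arm with an Eccentric Tool

Let $m=n-1$, $r>0$ and $0<\alpha<\pi/2$. Joint 1 turns about $e_3$ through the origin. In the frame of link 1, joints $2,\dots,n$ share the axis through $(r,r,0)$ with direction $(0,-\sin\alpha,\cos\alpha)$. With $\theta=q_2+\dots+q_n$, the tool point in that frame is

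$$p=(r+\varepsilon\cos\theta,\ r+\varepsilon\cos\alpha\sin\theta,\ \varepsilon\sin\alpha\sin\theta).\tag{3}$$

For $n=2$, this is an ordinary arm with two skew axes.

### C. Near-Linear Kinematics

For $J_0\in\mathbb R^{d\times n}$, $\xi_j\in\mathbb R^n$ and $b_j,c_j\in\mathbb R^d$, define

$$h(q)=J_0q+\varepsilon\sum_{j=1}^2p_j(\xi_j^\top q),\qquad p_j(\theta)=b_j\cos\theta+c_j\sin\theta.\tag{4}$$

This is a linear transmission with periodic errors. Its Jacobian is $J_0+O(\varepsilon)$ at every configuration.

### D. Corrected Generator

Let $L(q)=\Lambda(J(q))^{1/2}$. Choose $\dot v$ to minimise

$$\Big\|\tfrac{d}{dt}(Jv)-a\Big\|^2+\Big\|\tfrac{d}{dt}(Lv)+KLv\Big\|^2.$$

The minimiser is

$$\dot v=J^\dagger(a-\dot Jv)-N^{-1}L(\dot L+KL)v.\tag{5}$$

For constant $k$, this is exactly (1). The correction applies the skew-symmetry principle of robot dynamics [15] and is in the spirit of the curvature terms of [13].

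## IV. Main Results

**Lemma 1** (Daleckii–Krein formula). Let $g_0$ be symmetric, and let $\lambda$ be differentiable at its eigenvalues $s_i$. Then $g\mapsto\lambda(g)$ is differentiable at $g_0$. In an orthonormal eigenbasis, its derivative multiplies entry $(i,j)$ by $\lambda[s_i,s_j]$.

*Proof.* Replace $\lambda$ near each eigenvalue by its tangent line. By Weyl's inequality, this changes $\lambda(g_0+X)$ by $o(\|X\|)$. For the resulting smooth function, the formula is [16, Thm. V.3.3]. ∎

**Lemma 2.** Consider $\dot q=v$, $\dot v=\Phi_\varepsilon(q,v)+f(t,q,v)$, with $\Phi_\varepsilon$ continuous and $f$ a locally bounded Carathéodory function. Suppose the following hold as $\varepsilon\to0$, uniformly for all $q$ and for $v$ in a conic neighbourhood $\mathcal O$ of a vector $v_*\ne0$.

- **(H1)** $\Phi_\varepsilon=O(\varepsilon)\|v\|^2$.
- **(H2)** There is a $C^1$ map $\chi_\varepsilon(q,v)=v+O(\varepsilon)\|v\|$, with $\partial_v\chi_\varepsilon=O(1)$, whose time derivative for $f=0$ is
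$$\varepsilon^2\big[Y(v)+\tilde Y(q,v)+o(1)\|v\|^2\big].$$
Here $Y$ is quadratic, and $\tilde Y$ is a finite sum of terms $Q(v)\cos(\xi^\top q+\phi)$ with $Q$ quadratic and $\xi^\top v_*\ne0$.
- **(H3)** $Y(v_*)=\mu v_*$ with $\mu>0$. Apart from the eigenvalue $2\mu$ belonging to $v_*$, all eigenvalues of $\mathrm DY(v_*)$ have real part less than $\mu$.

Then there are an open cone $\mathcal N\ni v_*$ and $c_0>0$ such that the following holds for all small $\varepsilon>0$. If $v(0)\in\mathcal N$, and along the solution

$$\|f\|\le\varepsilon^3\|v\|^2\quad\text{whenever}\quad\|v\|\ge c_0\|v(0)\|,\tag{6}$$

then $\|v\|\to\infty$ no later than time $1/(c_0\varepsilon^2\|v(0)\|)$.

*Proof.* See Appendix A. ∎

**Theorem 1.** Fix $n\ge2$ and consider (1) with spectral damping under Assumption 1. The following are equivalent:

(i) $k$ is constant;

(ii) on every $n$-joint revolute arm, for every $K$ and $a$, all solutions exist on $[0,\infty)$ and have bounded velocity and acceleration;

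(iii) on every $n$-joint revolute arm, there is a $K$ for which all solutions with $a=0$ exist on $[0,\infty)$.

Moreover, if $k$ is not constant, then (1) has an escape cone for every arm in a nonempty open set.

*Proof.* See Appendix B. ∎

**Remark 1.** The open set is a neighbourhood of an arm of the form (3). The escape proof uses only that the terms of (1) other than $-J^\dagger\dot Jv$ grow at most linearly in $v$. It therefore also applies when $a$ contains task-space PD feedback.

In [1], the input comes from an impedance model with symmetric positive-definite matrices. For a fixed desired pose,

$$M_d\ddot e+B_d\dot e+K_de=F_h,\qquad a=-\Big(I-\sum_i\varpi(\sigma_i)U_iU_i^\top\Big)\ddot e.\tag{7}$$

The projection weight $\varpi$ is continuous, takes values in $[0,1]$, and is less than one above a threshold $\underline\sigma$.

**Corollary 1.** Let $k$ be the sigmoid, $0\le\underline\sigma<1$ and $n\ge2$. There is a nonempty open set of revolute arms on which, for all gains and every initial configuration, some bounded wrench $F_h$ of finite duration drives (1), (7) from rest to finite-time escape.

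*Proof.* See Appendix C. ∎

**Theorem 2.** Let $J_0\in\mathbb R^{d\times n}$ have full rank $\min(d,n)\ge2$. Suppose that either

(a) the damping is spectral, $\lambda$ is differentiable at the squared singular values $s_i$ of $J_0$, and $\lambda[s_i,s_j]\ne0$ for some $i\ne j$; or

(b) the damping is scalar, and $\ell$ is differentiable at $J_0$ with nonzero gradient.

Then there are $\xi_j,b_j,c_j$ such that (1), with kinematics (4), has an escape cone for all small $\varepsilon>0$.

*Proof.* See Appendix D. ∎

The sigmoid has negative derivative, so it satisfies (a) at every such $J_0$, including those with condition number one. Scalar rules also fail on revolute arms.

**Proposition 1.** Let $n=2$, and let $\ell_0$ be locally Lipschitz. Suppose that $\ell=\ell_0(\sigma_{\min})$ with $\ell_0$ non-constant on $(0,1)$, or that $\ell=\ell_0(\sigma_1\sigma_2)$ with $\ell_0$ non-constant. Then (1) has an escape cone on a nonempty open set of revolute arms.

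*Proof.* See Appendix E. ∎

**Proposition 2.** Suppose that $J$ and $L$ are $C^1$ in $q$ and that $N$ is uniformly positive definite. Put $\mathcal V=(\|Jv\|^2+\|Lv\|^2)^{1/2}$. Solutions of (5) have the following properties.

(i) They exist for all $t\ge0$, and $\mathcal V(t)\le\mathcal V(0)+\bar at$.

(ii) If $\Lambda\succeq\underline kI\succ0$ and $\|J\|\le\bar J$, then

$$\sqrt{\underline k}\,\|v(t)\|\le\mathcal V(t)\le\max\Big\{\mathcal V(0),\ \frac{(\underline k+\bar J^2)\,\bar a}{\underline k\,\lambda_{\min}(K)}\Big\}.$$

(iii) Wherever $J$ has full row rank and $LJ^\top=0$, the task is reproduced exactly: $J\dot v+\dot Jv=a$.

*Proof.* The normal equations of (5) are

$$J^\top\Big(\tfrac d{dt}(Jv)-a\Big)+L\Big(\tfrac d{dt}(Lv)+KLv\Big)=0.$$

Multiplication by $v^\top$ gives

$$\tfrac d{dt}\tfrac12\mathcal V^2=(Jv)^\top a-(Lv)^\top K(Lv).$$

This proves (i). Together with $\|Lv\|^2\ge\underline k\,\mathcal V^2/(\underline k+\bar J^2)$, it proves (ii). For (iii), $NJ^\top=J^\top JJ^\top$ gives $JN^{-1}=(JJ^\top)^{-1}J$. Hence $JJ^\dagger=I$ and $JN^{-1}L=0$. ∎

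## V. Tuning Guidelines

Table I summarises the guarantees for spectral damping on revolute arms.

**Table I. Design choices and their guarantees.**

| Generator | Schedule | Guarantee |
|---|---|---|
| (1) | Constant | Bounded velocity on every arm |
| (1) | Non-constant | Escape cone on an open set of arms |
| (5) | $\sqrt\lambda\in C^1[0,\infty)$ | No finite-time escape |
| (5) | $\sqrt\lambda\in C^1[0,\infty)$, $\lambda>0$ | Bounded velocity on every arm |

**Null-space gain.** On the arms of Theorem 1, increasing $K$ may raise the escape threshold but cannot remove it. A tracking proof built on (1) with variable damping therefore needs either a bound on the operating regime or an argument specific to the arm.

**Choice of schedule.** Replacing $\sigma$ by $\sigma^2$ in the sigmoid meets the conditions of the last row. The choice $\lambda(s)=k_{\max}\max\{0,1-s/\sigma_0^2\}^4$ meets those of the third row. It also reproduces the task exactly whenever $J$ has full row rank and $\sigma_{\min}\ge\sigma_0$.

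**Operating regime.** The escape results require sufficiently high reference speeds and unlimited joint travel. They do not show that a particular commercial arm, or the simulations of [1], will diverge.

## VI. Analytical Examples

No simulations were run. The following examples evaluate the formulas of the Appendix.

### A. A Two-Joint Arm

Take $k(\sigma)=\max\{0,1-\sigma^2\}$, $n=2$, $r=1/2$ and $\alpha=\pi/4$. At $\varepsilon=0$ the squared singular values are $2$ and $1/2$, so the condition number is two. In the notation of Appendix B, $(\kappa_{11},\kappa_{12},\kappa_{22})=(0,-1/6,-1)$ and

$$-108P(w)=20+42\sqrt2\,w+75w^2+22\sqrt2\,w^3.$$

The real root is $w_*\approx-1.35$, with $\mu\approx0.0104$. The joints escape while turning in opposite directions. To leading order, the speed grows by the factor $\exp(0.065\,\varepsilon^2)$ per revolution of joint 2.

### B. A Well-Conditioned Seven-Joint Mechanism

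Take the sigmoid, $n=7$, $d=6$, and

$$h_1=q_1+\varepsilon(\cos q_1+\sqrt8\sin q_2),\qquad h_2=q_2+\varepsilon(\sin q_1+\sqrt8\cos q_2),$$

with $h_i=q_i$ for $3\le i\le6$. Every singular value is $1+O(\varepsilon)$. The averaged equations are

$$\dot v_1=8\varepsilon^2\zeta v_2^2,\qquad\dot v_2=\varepsilon^2\zeta v_1^2,\qquad\zeta=\frac{-k'(1)}{4(1+k(1))^2}>0.$$

Each of the two joints accelerates the other, and escape occurs near the ray $v_1=2v_2>0$.

## VII. Conclusion

Among the singular-value schedules of Assumption 1, only the constant ones make acceleration-level DLS bound the reference velocity on every revolute arm with a full-pose task. Variable damping can cause finite-time escape without redundancy or poor conditioning, and the corrected law (5) prevents it. Deciding whether a given industrial arm has an escape cone, and computing its threshold speed, remain open.

## References

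[1] F. Lawan, X. Han, J. Carrasco, B. Lennox and X. Cheng, "Safety-critical adaptive impedance control via nonsmooth control barrier functions under state and input constraints," arXiv:2605.28367, 2026.

[2] Y. Nakamura and H. Hanafusa, "Inverse kinematic solutions with singularity robustness for robot manipulator control," *J. Dyn. Syst. Meas. Control*, vol. 108, 1986.

[3] C. W. Wampler, "Manipulator inverse kinematic solutions based on vector formulations and damped least-squares methods," *IEEE Trans. Syst. Man Cybern.*, vol. 16, 1986.

[4] A. A. Maciejewski and C. A. Klein, "Numerical filtering for the operation of robotic manipulators through kinematically singular configurations," *J. Robot. Syst.*, vol. 5, 1988.

[5] S. Chiaverini, B. Siciliano and O. Egeland, "Review of the damped least-squares inverse kinematics with experiments on an industrial robot manipulator," *IEEE Trans. Control Syst. Technol.*, vol. 2, 1994.

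[6] V. Rudrasamudram and H. Malaichamee, "Singularity avoidance in inverse kinematics: A unified treatment of classical and learning-based methods," arXiv:2604.13405, 2026.

[7] C. W. Wampler and L. J. Leifer, "Applications of damped least-squares methods to resolved-rate and resolved-acceleration control of manipulators," *J. Dyn. Syst. Meas. Control*, vol. 110, 1988.

[8] J. M. Hollerbach and K. C. Suh, "Redundancy resolution of manipulators through torque optimization," *IEEE J. Robot. Autom.*, vol. 3, 1987.

[9] A. A. Maciejewski, "Kinetic limitations on the use of redundancy in robotic manipulators," *IEEE Trans. Robot. Autom.*, vol. 7, 1991.

[10] K. A. O'Neil and Y.-C. Chen, "Instability of pseudoinverse acceleration control of redundant mechanisms," *Proc. IEEE ICRA*, 2000.

[11] K. A. O'Neil, "Divergence of linear acceleration-based redundancy resolution schemes," *IEEE Trans. Robot. Autom.*, vol. 18, 2002.

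[12] K. Pfeiffer, A. Escande, P. Gergondet and A. Kheddar, "The hierarchical Newton's method for numerically stable prioritized dynamic control," arXiv:2303.04428, 2023.

[13] C.-A. Cheng et al., "RMPflow: A computational graph for automatic motion policy generation," *Proc. WAFR*, 2018.

[14] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.

[15] M. W. Spong, S. Hutchinson and M. Vidyasagar, *Robot Modeling and Control*, 2nd ed., Wiley, 2020.

[16] R. Bhatia, *Matrix Analysis*, Springer, 1997.

## Appendix

### A. Proof of Lemma 2

Shrink $\mathcal O$ so that $|\xi^\top v|/\|v\|$ is bounded away from zero for each wave vector $\xi$ in (H2). Sum over the terms of $\tilde Y$ to define

$$\Psi(q,v)=\sum\frac{Q(v)\sin(\xi^\top q+\phi)}{\xi^\top v}.$$

Then $\Psi=O(\|v\|)$, $\partial_v\Psi=O(1)$ and $(\partial_q\Psi)v=\tilde Y$. Put $z=\chi_\varepsilon-\varepsilon^2\Psi$. While $v\in\mathcal O$ and $\|f\|\le\varepsilon^3\|v\|^2$, (H1) and (H2) give

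$$z=v+O(\varepsilon)\|v\|,\qquad\dot z=\varepsilon^2\big[Y(z)+o(1)\|z\|^2\big].\tag{8}$$

By (H3), the line through $v_*$ has a $\mathrm DY(v_*)$-invariant complement $\mathcal H$ on which $\mathrm DY(v_*)-\mu I$ is Hurwitz. Let $W$ be a quadratic Lyapunov function for this restriction. Writing $z=\rho(v_*+\eta)$ with $\eta\in\mathcal H$ small, we obtain

$$\dot\rho=\varepsilon^2\rho^2\big[\mu+O(\|\eta\|^2)+o(1)\big],$$

$$\dot\eta=\varepsilon^2\rho\big[(\mathrm DY(v_*)-\mu I)\eta+O(\|\eta\|^2)+o(1)\big].$$

Choose $\delta>0$ small, so that in particular the cone over $v_*+\{W\le2\delta\}$ lies in $\mathcal O$. For all sufficiently small $\varepsilon$, we then have $\dot W<0$ when $\delta/2\le W\le\delta$, and

$$\dot\rho\ge\tfrac12\mu\varepsilon^2\rho^2\quad\text{when }W\le\delta.\tag{9}$$

Let $\mathcal N$ be the cone over $v_*+\{W<\delta/4\}$. By (8), $v(0)\in\mathcal N$ implies $W(\eta(0))<\delta/2$.

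While $W\le\delta$, the velocity stays in a closed subcone of $\mathcal O$, and its norm is comparable to the increasing function $\rho$. Thus $\|v\|\ge2c_0\|v(0)\|$ for a suitable $c_0$. By (6) and continuity, all the conditions used above persist on the maximal interval of existence.

By (9), this interval has length at most $2/(\mu\varepsilon^2\rho(0))$. The velocity is unbounded there, since otherwise the solution could be continued. As $\rho$ is increasing, $\|v\|\to\infty$. Decreasing $c_0$ gives the stated time bound. ∎

### B. Proof of Theorem 1

On a revolute arm, $J$ and its derivatives are bounded. Proposition 2(ii) therefore gives (i)⇒(ii), and (ii)⇒(iii) is immediate. It remains to construct escape cones when $k$ is not constant. We apply Lemma 2 to the arm (3), with $\Phi_\varepsilon=-J^\dagger\dot Jv$.

#### 1) Reduction to two velocities

Let $\Pi$ have the orthonormal rows $e_1^\top$ and $(0,1,\dots,1)^\top/\sqrt m$, and put $u=(\omega,\nu)=\Pi v$. The last $m$ columns of $J$ coincide, so $J=J_r\Pi$ and $J^\dagger=\Pi^\top J_r^\dagger$ for a $6\times2$ matrix $J_r$. For $f=0$, the vector $(I-\Pi^\top\Pi)v$ is constant and

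$$(g+\Lambda)\dot u+\gamma=0,\qquad g=J_r^\top J_r,\quad\gamma=J_r^\top\dot J_ru,\tag{10}$$

where now $\Lambda=\lambda(g)$. From (3),

$$g_{11}=1+p_x^2+p_y^2,\quad g_{12}=\sqrt m\,(\cos\alpha+p_x\partial_\theta p_y-p_y\partial_\theta p_x),\quad g_{22}=m(1+\varepsilon^2).$$

Hence $g=g_0+\varepsilon(E_1S_1+E_2S_2)+O(\varepsilon^2)$, where $S_1=e_1e_1^\top$, $S_2=e_1e_2^\top+e_2e_1^\top$, and

$$g_0=\begin{bmatrix}1+2r^2&\sqrt m\cos\alpha\\ \sqrt m\cos\alpha&m\end{bmatrix},\qquad\begin{aligned}E_1&=2r(\cos\theta+\cos\alpha\sin\theta),\\E_2&=\sqrt m\,r(\cos\alpha\cos\theta+\sin\theta).\end{aligned}$$

Let a prime denote $\sqrt m\,\partial_\theta$, so that $\dot g=\nu g'$. Then

$$A:=\langle E_1E_2'\rangle=-\langle E_2E_1'\rangle=mr^2\sin^2\alpha>0.\tag{11}$$

With $p$ expressed in the base frame, the first column of $J_r$ is $(e_3\times p,e_3)$. Its time derivative $(e_3\times\dot p,0)$ is orthogonal to the twist $J_ru$. This gives the first of the identities

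$$e_1^\top\gamma=e_1^\top\dot gu,\qquad u^\top\gamma=\tfrac12u^\top\dot gu,\tag{12}$$

and the second follows from the definition of $g$. Solving (12) yields

$$\gamma=\big(g_{11}'\omega\nu+g_{12}'\nu^2,\ -\tfrac12g_{11}'\omega^2\big)=\varepsilon\gamma^{(1)}+O(\varepsilon^2)\|u\|^2,$$

with $\gamma^{(1)}=(E_1'\omega\nu+E_2'\nu^2,-\tfrac12E_1'\omega^2)$. This proves (H1).

#### 2) Averaging

Work on a cone where $|\nu|/\|v\|$ is bounded away from zero. Set $\Lambda_0=\lambda(g_0)$, $N_0=g_0+\Lambda_0$ and $G=g+\Lambda_0$. Define $\bar u$ near $u$ by matching momentum and energy:

$$e_1^\top N_0\bar u=e_1^\top Gu,\qquad\bar u^\top N_0\bar u=u^\top Gu.$$

At $\varepsilon=0$, the Jacobian determinant of these equations is $2\nu\det N_0\ne0$. Thus $\bar u$ is smooth, homogeneous of degree one in $u$, and equal to $u+O(\varepsilon)\|u\|$.

Let $F=-(\Lambda-\Lambda_0)\dot u=O(\varepsilon^2)\|u\|^2$. Differentiating the defining equations and using (10) and (12) gives

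$$e_1^\top N_0\dot{\bar u}=e_1^\top F,\qquad\bar u^\top N_0\dot{\bar u}=u^\top F.$$

The directions of $e_1$ and $\bar u$ are uniformly independent, so $N_0\dot{\bar u}=F+O(\varepsilon^3)\|u\|^2$.

Suppose that $\Lambda$ is differentiable at $g_0$, and put $\mathcal K[S]=N_0^{-1}\mathrm D\Lambda[S]N_0^{-1}$. Then

$$\dot{\bar u}=\varepsilon^2\mathcal K[E_1S_1+E_2S_2]\gamma^{(1)}+o(\varepsilon^2)\|u\|^2.$$

The leading coefficient consists of a harmonic in $2\theta$ and, by (11), the mean

$$Y_r(u)=A\Big(\mathcal K[S_1](\nu^2,0)-\mathcal K[S_2](\omega\nu,-\tfrac12\omega^2)\Big).\tag{13}$$

Hence (H2) holds near any $v_*$ with $\nu\ne0$, with $\chi_\varepsilon=\Pi^\top\bar u+(I-\Pi^\top\Pi)v$ and $Y(v)=\Pi^\top Y_r(\Pi v)$.

#### 3) The escaping ray

Call $x,y>0$ *admissible* if $xy<m$ and $x-y>1-m$. Given such a pair, choose

$$\cos^2\alpha=xy/m,\qquad2r^2=m-1+x-y.$$

Then $g_0$ has eigenvalues $s_1=m+x$ and $s_2=m-y>0$, with eigenvectors $(\sqrt x,\sqrt y)$ and $(-\sqrt y,\sqrt x)$.

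Suppose that $\lambda$ is differentiable at $s_1$ and $s_2$. By Lemma 1, $\mathcal K$ multiplies entries in the normalised eigenbasis by

$$\kappa_{ij}=\lambda[s_i,s_j]\,\psi(s_i)\psi(s_j).$$

In particular, $\mathcal K$ is self-adjoint for the trace inner product. We may therefore write $\beta_0=\mathcal K[S_1]_{11}$, $\beta_1=\mathcal K[S_1]_{12}=\tfrac12\mathcal K[S_2]_{11}$, $\beta_2=\mathcal K[S_2]_{12}$ and $\beta_3=\mathcal K[S_2]_{22}$. Equation (13) becomes

$$Y_r=A\big(\beta_0\nu^2-2\beta_1\omega\nu+\tfrac12\beta_2\omega^2,\ \ \beta_1\nu^2-\beta_2\omega\nu+\tfrac12\beta_3\omega^2\big).$$

This field has zero divergence. The vector $Y_r(w,1)$ is a multiple of $(w,1)$ exactly when

$$P(w):=\beta_0-3\beta_1w+\tfrac32\beta_2w^2-\tfrac12\beta_3w^3=0,$$

and the multiplier is then $-AP'(w)/3$.

If $w_*$ is a simple real root, one of the two vectors $v_*=\pm\Pi^\top(w_*,1)$ satisfies $Y(v_*)=\mu v_*$ with $\mu>0$. Since $\mathrm DY(v_*)$ has trace zero and rank at most two, its eigenvalues are $2\mu$, $-2\mu$ and $n-2$ zeros. Thus (H3) holds.

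A real cubic without a triple root has a simple real root. It therefore suffices that $\beta_3\ne0$ and $\Delta:=\beta_2^2-2\beta_1\beta_3\ne0$, because $9\Delta$ is the discriminant of $P'$.

Put $X=(x-y)/(x+y)$, $Z=2\sqrt{xy}/(x+y)$ and $\kappa_\pm=(\kappa_{11}\pm\kappa_{22})/2$. A change of basis gives

$$2\beta_1=Z[\kappa_-+X(\kappa_+-\kappa_{12})],\quad\beta_2=Z^2\kappa_++X^2\kappa_{12},\quad\beta_3=Z[\kappa_--X(\kappa_+-\kappa_{12})].$$

Using $X^2+Z^2=1$, we obtain

$$\frac{\beta_3}{Z}=\frac{y(\kappa_{11}-\kappa_{12})+x(\kappa_{12}-\kappa_{22})}{x+y},\qquad\Delta=Z^2\kappa_{11}\kappa_{22}+X^2\kappa_{12}^2.\tag{14}$$

#### 4) Choice of geometry

The function $\lambda$ is locally Lipschitz on $(0,\infty)$, hence differentiable almost everywhere.

*Case 1: $\lambda$ is not constant on $[m,\infty)$.* Choose $y_j\downarrow0$ such that $\lambda$ is differentiable at $m-y_j$. The corresponding values of $\kappa_{22}$ are bounded, so we may assume that they converge to some $\kappa_*$. The function

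$$\bar\kappa(x)=\lambda[m+x,m]\,\psi(m+x)\psi(m)$$

is continuous on $(0,\infty)$ and not identically zero. It tends to zero at infinity, because $0\le\lambda\psi\le1$ and $\psi(s)\le1/s$. Hence it avoids $\{0,\kappa_*\}$ on a nonempty open set.

Choose $x$ in this set with $\lambda$ differentiable at $m+x$. The pair $(x,y_j)$ is admissible for large $j$, and (14) gives

$$\beta_3/Z\to\bar\kappa(x)-\kappa_*\ne0,\qquad\Delta\to\bar\kappa(x)^2\ne0.$$

*Case 2: $\lambda$ is constant on $[m,\infty)$.* Choose $y\in(0,m)$ such that $\lambda$ is differentiable at $m-y$ and $\lambda(m-y)\ne\lambda(m)$. Every $x\in(1,m/y)$ gives an admissible pair, with

$$\kappa_{11}=0,\qquad\kappa_{12}=\frac{C}{(x+y)(x+m+\lambda(m))},$$

where $C\ne0$ and $\kappa_{22}$ do not depend on $x$. Thus $\Delta\ne0$ unless $x=y$. Also, $\beta_3=0$ requires

$$C(x-y)=\kappa_{22}\,x(x+y)(x+m+\lambda(m)).$$

This polynomial equation fails at $x=0$, so it has finitely many solutions. All but finitely many $x$ in the interval therefore work.

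#### 5) Inputs, damping and nearby arms

Fix $\varepsilon$ small enough for Lemma 2. The matrices $J$, $\partial_qJ$ and $J^\dagger$ depend continuously on the geometry, uniformly over the compact configuration torus. On every sufficiently close arm, (1) therefore has the form $\dot v=\Phi_\varepsilon+f$ with

$$\|f\|\le\tfrac12\varepsilon^3\|v\|^2+C_1(\bar a+\|K\|\,\|v\|).\tag{15}$$

Condition (6) holds once $\|v(0)\|$ is large enough. Hence $\mathcal N$ is an escape cone on all these arms, which also proves (iii)⇒(i). ∎

### C. Proof of Corollary 1

The sigmoid falls under Case 1, so we may take $s_2>\underline\sigma^2$. The matrix

$$H(q)=J^\dagger\Big(I-\sum_i\varpi(\sigma_i)U_iU_i^\top\Big)$$

depends continuously on $J$. On the arm (3) with small $\varepsilon$, its range is that of $\Pi^\top$, which contains $v_*$. By compactness, the range of $H(q)$ meets $\mathcal N$ for every $q$ on all sufficiently close arms.

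Choose $b$ with $H(q(0))b\in\mathcal N$. For $\Omega>0$ and $0<\tau\le1$, use (7) to select the bounded wrench that produces $\ddot e=-\Omega b/\tau$ on $[0,\tau]$. Set $F_h=0$ afterwards.

In the rescaled time $t/\tau$, every term of the state equations of (1) except the input carries a factor $\tau$. Hence, for fixed $\Omega$,

$$v(\tau)\to\Omega H(q(0))b\quad\text{as }\tau\to0.$$

The impedance model is stable, and its state at time $\tau$ is $O(\Omega)$. Thus $\|a(t)\|\le C_2\Omega$ for $t>\tau$, with $C_2$ independent of $\Omega$ and $\tau$. Take $\Omega$ large and then $\tau$ small. Then $v(\tau)\in\mathcal N$, and (15) implies (6) with initial time $\tau$. Lemma 2 gives escape. ∎

### D. Proof of Theorem 2

Under either hypothesis, $\Lambda$ is differentiable in $J$ at $J_0$, and $N_0=J_0^\top J_0+\Lambda(J_0)$ is invertible. In case (a), any zero eigenvalues of $J^\top J$ remain zero nearby, so Lemma 1 applies after making $\lambda$ constant near zero. In case (b), a nonzero gradient forces $\ell(J_0)>0$.

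#### 1) Averaging

Put $\nu_j=\xi_j^\top v$, and let primes denote ordinary derivatives. Then

$$J=J_0+\varepsilon\sum_jp_j'\xi_j^\top,\qquad\Phi_\varepsilon=-\varepsilon J^\dagger\sum_i\nu_i^2p_i'',$$

so (H1) holds. For $\chi_\varepsilon=v+\varepsilon\sum_j\nu_jJ_0^\dagger p_j'$, the first-order terms of the time derivative cancel, leaving

$$\dot\chi_\varepsilon=-\varepsilon^2\sum_{i,j}\nu_i^2\,T_{\xi_j}(p_j',p_i'')+o(\varepsilon^2)\|v\|^2,$$

where $T_\xi(b,c)=\mathrm DJ^\dagger[b\xi^\top]c+(\xi^\top J_0^\dagger c)J_0^\dagger b$. Differentiating (2) gives

$$T_\xi(b,c)=N_0^{-1}\xi\;b^\top(I-J_0J_0^\dagger)c-N_0^{-1}\mathrm D\Lambda[b\xi^\top]J_0^\dagger c.$$

The first term is symmetric in $b$ and $c$. Moreover,

$$\langle T_\xi(p_j',p_j'')\rangle=\tfrac12\big[T_\xi(b_j,c_j)-T_\xi(c_j,b_j)\big].$$

The mean field is therefore $Y(v)=\sum_j\nu_j^2R(b_j,c_j)\xi_j$, where the matrix $R(b,c)$ is defined by

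$$R(b,c)\xi=\tfrac12N_0^{-1}\Big(\mathrm D\Lambda[b\xi^\top]J_0^\dagger c-\mathrm D\Lambda[c\xi^\top]J_0^\dagger b\Big).$$

The oscillating terms have wave vectors $2\xi_1$, $2\xi_2$ and $\xi_1\pm\xi_2$.

#### 2) A nonzero mean field

In case (a), number the singular values so that $\lambda[s_1,s_2]\ne0$. By Lemma 1,

$$\mathrm D\Lambda[U_1V_1^\top]=2\sigma_1\lambda'(s_1)V_1V_1^\top,$$

$$\mathrm D\Lambda[U_2V_1^\top]=\sigma_2\lambda[s_1,s_2](V_1V_2^\top+V_2V_1^\top).$$

Hence

$$R(U_1,U_2)V_1=-\tfrac12\sigma_1\sigma_2\lambda[s_1,s_2]\psi(s_1)\psi(s_2)V_2\ne0.$$

In case (b), choose $\xi$ with $b=\nabla\ell(J_0)\xi\ne0$. Since the rank is at least two, there is $c\perp b$ with $J_0^\dagger c\ne0$. Then $R(b,c)\xi=\tfrac12\|b\|^2N_0^{-1}J_0^\dagger c\ne0$.

#### 3) The escaping ray

Fix $b,c$ with $R=R(b,c)\ne0$. Exchanging $b$ and $c$ changes the sign of $R$.

If $R$ is not skew-symmetric, we may therefore choose $\xi_1$ with $\mu=\xi_1^\top R\xi_1>0$. Take $(b_1,c_1)=(b,c)$, $p_2=0$ and $v_*=R\xi_1/\mu$. Then $\xi_1^\top v_*=1$, $Y(v_*)=\mu v_*$, and $\mathrm DY(v_*)$ has rank one. Thus (H2) and (H3) hold.

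If $R$ is skew-symmetric, choose $\xi_1,\xi_2$ with $\zeta=\xi_2^\top R\xi_1>0$. Take $(b_1,c_1)=(b,c)$ and $(b_2,c_2)=\sqrt8\,(c,b)$, so that

$$Y(v)=\nu_1^2R\xi_1-8\nu_2^2R\xi_2.$$

At $v_*=(R\xi_1-2R\xi_2)/\zeta$ we have $(\nu_1,\nu_2)=(2,1)$, so no wave vector is orthogonal to $v_*$. Also $Y(v_*)=\mu v_*$ with $\mu=4\zeta$. The matrix $\mathrm DY(v_*)$ has trace zero and rank at most two, so its other eigenvalues are $-2\mu$ and zeros. Again (H2) and (H3) hold.

In both cases, the remaining terms of (1) are $O(\bar a+\|K\|\,\|v\|)$. Lemma 2 gives an escape cone. ∎

### E. Proof of Proposition 1

For $n=2$, steps 1, 2 and 5 of Appendix B apply to scalar damping, with $\Lambda=\ell I$ regarded as a function of $g$. The geometry can realise any $s_2\in(0,1)$, by taking $x=1$. It can also realise any positive value of $\det g_0=2r^2+\sin^2\alpha$. Choose it so that $\ell_0$ has a nonzero derivative at the relevant argument.

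The derivatives of $s_2$ along $S_1$ and $S_2$ are $y/(x+y)$ and $-Z$. Those of $\det g$ are $1$ and $-2\cos\alpha$. In either case, both numbers $\ell_i=\mathrm D\ell[S_i]$, $i=1,2$, are nonzero. With $M=N_0^2$ and $\bar w=2\ell_1/\ell_2$, equation (13) reads

$$Y(w,1)=\tfrac12A\ell_2\,M^{-1}(\bar w-2w,\ w^2).$$

Condition (H3) for $-Y$ at $v_*$ is equivalent to (H3) for $Y$ at $-v_*$, so we may assume $\ell_2>0$. The polynomial $P_s(w)=Y_1(w,1)-wY_2(w,1)$ is then a positive multiple of

$$M_{22}\bar w+(M_{12}\bar w-2M_{22})w-3M_{12}w^2-M_{11}w^3.$$

This cubic equals $M_{22}\bar w$ at $0$ and $-\bar w\,(\bar w,1)^\top M(\bar w,1)$ at $\bar w$. It is therefore positive at the left end, and negative at the right end, of the interval between $0$ and $\bar w$.

Comparing coefficients shows that a triple root would require $\vartheta=M_{12}^2/(M_{11}M_{22})$ to satisfy $\vartheta^2-3\vartheta+2=0$. This is impossible, since $M\succ0$ gives $\vartheta<1$. Hence the interior of the interval contains a root $w_*$ with $P_s'(w_*)<0$.

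At $v_*=(w_*,1)$ we have $Y(v_*)=\mu v_*$. Multiplication by $v_*^\top M$ shows that $\mu$ has the sign of $w_*(\bar w-w_*)$, which is positive. The other eigenvalue of $\mathrm DY(v_*)$ has left eigenvector $(1,-w_*)$ and equals $\mu+P_s'(w_*)<\mu$. Thus (H3) holds, and step 5 of Appendix B completes the proof. ∎
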